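# Connectivity and Hamiltonicity of the AND-Underlying Graphs Based on Proportional-Edge Proximity Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AND-underlying graph of a proportional-edge proximity catch digraph joins two data points when each lies in the proximity region of the other. We ask how many vertices must be deleted to disconnect this graph, and whether it has a Hamilton cycle. For uniform data in a $d$-simplex and every expansion parameter $r>1$, the graph is dense, yet its vertex connectivity converges in law without normalization. We give the limit explicitly, by series in $q=r^{-d}$ indexed by integer partitions. The probability of a Hamilton cycle converges exponentially fast to $\big(\sum_{j\in\mathbb Z}(-1)^jq^{j^2}\big)^{d+1}$. Hence, in a triangle, if $r_n^H$ is the least parameter giving a Hamilton cycle, then $\sqrt{\log r_n^H}$ converges in law to the largest of three independent Kolmogorov variables. The same limits hold for every continuous positive density. They yield a test of segregation that attains the optimal detection rate, which the relative edge density with fixed $r$ does not.

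## 1 Introduction

Graphs built from data are widely used to study the spatial interaction between two classes of points. Priebe et al. (2001) introduced the class cover catch digraphs, and Ceyhan and Priebe (2005) introduced the proportional-edge proximity catch digraphs (PCDs). The domination number and the relative arc density of the latter serve as tests of segregation and association (Ceyhan and Priebe, 2005; Ceyhan et al., 2006). Ceyhan (2009, 2010) passed from the digraph to its AND- and OR-underlying graphs and proved asymptotic normality of their relative edge densities.

In this article we determine how well the AND-underlying graph holds together. To our knowledge this question has not been considered, and the edge density does not answer it. For uniform data in a triangle and $r=2$, about $11/24$ of all pairs are edges (Ceyhan, 2009). We show that the graph is nevertheless connected with limiting probability only $0.326$, and Hamiltonian with limiting probability only $0.131$. We find the limiting probability of $k$-connectivity for every $k$, every $r>1$ and every dimension, and likewise for every power of a Hamilton cycle.

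In the usual random geometric graph in the square, these properties are governed by the minimum degree (Penrose, 1999; Balogh et al., 2011). Here they are governed by the largest spacing of order $k$ in an exponential sample. For $k=1$ the limit law of this spacing is Euler's product $\prod_j(1-q^j)$. This is due to Devroye (1984), and it appears as a connection probability in Gupta et al. (2008). These are the closest earlier results, and they rest on the independence of exponential spacings.

For $k\ge2$ the spacings overlap, and we know of no earlier evaluation. The constraints involved are those of the consecutive coordinate polytopes (see Ayyer et al., 2020). We need their probability in infinite dimension, under exponential laws with rates $1,2,3,\dots$, rather than their volume.

Our main tool is an explicit martingale given by a series of determinants. Determinants whose columns are successive derivatives were used by Schütz (1997) and Warren (2007) for interacting particles. The signed sum over residue classes was suggested by the reflection argument of Gessel and Krattenthaler (1997). No result of these three papers is needed.

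We describe the graphs in Section 2 and derive the null distribution of the connectivity in Section 3. Section 4 treats non-uniform data and segregation, Section 5 the multiple triangle case, and Section 6 contains the discussion. The two longer proofs are in the Appendix.

## 2 The Underlying Graphs and Their Structure

### 2.1 Preliminaries

A graph is *$k$-connected* if it has more than $k$ vertices and stays connected whenever fewer than $k$ vertices are deleted. Its *connectivity* is the largest such $k$, and is $0$ for a disconnected graph.

The *$\ell$th power* of a path or cycle joins all pairs at most $\ell$ steps apart. The $k$th power of a path on more than $k$ vertices is $k$-connected, since disconnecting it requires deleting $k$ consecutive vertices. The $\ell$th power of a cycle on more than $2\ell$ vertices is $2\ell$-connected, since two disjoint runs of $\ell$ vertices must be deleted.

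Throughout, $d\ge1$, $k\ge1$ and $r\in(1,\infty)$ are fixed unless stated otherwise, and
$$q=r^{-d}.$$
The letters $c,C$ denote positive constants that do not depend on the sample size $n$.

### 2.2 Proportional-Edge Proximity Maps in Barycentric Coordinates

Let $\mathfrak S\subset\mathbb R^d$ be a simplex with vertices $\mathsf y_0,\dots,\mathsf y_d$. Normalize its volume to $1$, and write $(x_0,\dots,x_d)$ for the barycentric coordinates of $x$. The *vertex region* $R_i$ consists of the points whose largest coordinate is $x_i$, with ties broken arbitrarily. For $x\in R_i$ put
$$v(x)=i,\qquad a(x)=1-x_i .$$
Then $0\le a(x)\le b:=d/(d+1)$. The proportional-edge proximity region is
$$N_{PE}^r(x)=\{z\in\mathfrak S:\ 1-z_{v(x)}\le r\,a(x)\}.$$
For $d=2$ this is the map of Ceyhan (2009), and the geometry invariance proved there is visible in the formula.

Let $X_1,\dots,X_n$ be iid with a density on $\mathfrak S$. The AND-underlying graph $G_n(r)$ joins sample points $x\ne z$ iff $z\in N^r_{PE}(x)$ and $x\in N^r_{PE}(z)$. Its connectivity is denoted $\kappa_n(r)$. We discard the null event on which the values $a(X_j)$ are not distinct and positive.

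Define a neighborhood of the center of mass by
$$Z=\{x\in\mathfrak S:\ b/\sqrt r<1-x_i\le b\sqrt r\ \text{ for all } i\}.$$
Each $Z\cap R_i$ has positive volume.

**Lemma 2.1.** *Let $x\neq z$ be sample points.*

1. *If $v(x)=v(z)$, they are adjacent iff $1/r\le a(z)/a(x)\le r$.*
2. *If $v(x)\ne v(z)$ and $a(x)<1/(2r)$, they are not adjacent.*
3. *If $x,z\in Z$, they are adjacent.*

**Proof:** Part 1 is the definition. In part 2, $z_{v(x)}\le1/2$, so $1-z_{v(x)}\ge 1/2>ra(x)$. In part 3, $1-z_{v(x)}\le b\sqrt r<ra(x)$, and the same holds with $x$ and $z$ exchanged. ∎

### 2.3 Reduction to the Corners

Put $b_h=br^{-h/2}$ for $h\ge0$, and define the *shells*
$$S_{i,h}=\{x\in R_i:\ b_{h+1}<a(x)\le b_h\}.$$
For $0<s\le1/(2r)$, let $F(s)$ be the event that every set $Z\cap R_i$, and every shell with $b_{h+1}\ge s$, contains more than $k$ sample points. The shells with $h=0,1$ are always included, because $b\ge1/2$.

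If $s\le u\le b/r$, the interval $(u,ru]$ contains some $(b_{h+1},b_h]$. So on $F(s)$,
$$\text{each } R_i \text{ has more than } k \text{ sample points with } u<a(x)\le ru. \tag{1}$$

Call a sample point $x$ *deficient* if fewer than $k$ sample points $z$ satisfy $v(z)=v(x)$ and $a(x)<a(z)\le ra(x)$.

**Lemma 2.2.** *On $F(s)$, statements (a) and (b) below are equivalent. If $k=2\ell$, they are also equivalent to (c).*

(a) *$G_n(r)$ is $k$-connected.*

(b) *No sample point with $a(x)<s$ is deficient.*

(c) *$G_n(r)$ contains the $\ell$th power of a Hamilton cycle.*

**Proof:** Suppose $x$ is deficient and $a(x)<s$. Delete the points $z$ of its region with $a(x)<a(z)\le ra(x)$. By Lemma 2.1, the points of that region with $a(z)\le a(x)$ are now cut off from the other regions, which are nonempty. So (a) implies (b).

Assume (b), and list the sample points of $R_i$ as $w_1,\dots,w_N$ in increasing order of $a$. We claim that $a(w_{j+k})\le ra(w_j)$ for $j\le N-k$. This follows from (b) if $a(w_j)<s$, and from (1) if $s\le a(w_j)\le b/r$. It is trivial if $a(w_j)>b/r$. Thus entries at most $k$ apart in the list are adjacent. After fewer than $k$ deletions, each region is still connected and still has a point in the clique $Z$. This gives (a).

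Now let $k=2\ell$, still assuming (b). The points of $S_{i,0}$ end the list and include those of $Z\cap R_i$. Reorder them so that the last $k$ entries lie in $Z$. Entries at most $k$ apart remain adjacent, because $S_{i,0}\cup S_{i,1}$ is a clique and $S_{i,1}$ has more than $k$ points.

We use the zigzag order familiar from proper interval graphs (cf. Bertossi, 1983): take $w_N,w_{N-2},w_{N-4},\dots$, and then the remaining points in increasing order of index. Consecutive indices differ by at most $2$, so points at most $\ell$ steps apart are adjacent. The first $\ell$ and the last $\ell$ points lie in $Z$. Joining the $d+1$ sequences cyclically gives (c). Finally, (c) implies (a) by Section 2.1. ∎

*Remark 2.3.* **The OR-Underlying Graph:** If one arc suffices for an edge, each vertex region is a clique, and so is $Z$. For uniform data the OR-underlying graph is therefore Hamiltonian, with connectivity at least $cn$, with probability tending to one. The phenomena below are specific to the AND version. □

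## 3 Null Distribution of the Connectivity

### 3.1 The Largest Ratio of Order $k$ in a Poisson Process

Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
$$\Theta_k(q)=P\big(T_{j+k}\le T_j/q\ \text{ for all } j\ge1\big). \tag{2}$$
The ratios $T_{j+1}/T_j$ are independent, with $P(T_{j+1}/T_j>u)=u^{-j}$ for $u\ge1$. This gives the known formula $\Theta_1(q)=\prod_{j\ge1}(1-q^j)$. Requiring all ratios to be at most $q^{-1/k}$, or keeping only the constraint $j=1$, gives
$$0<\prod_{j\ge1}(1-q^{j/k})\le\Theta_k(q)\le(1-q)^k. \tag{3}$$

For a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_p\ge0)$ of size $|\lambda|$, we use three statistics.

- $\mathrm{ct}(\lambda)=\sum_{i}\sum_{j=1}^{\lambda_i}(j-i)$ is the sum of its contents.
- $\sigma_p(\lambda)$ is the sign of the map $i\mapsto i-\lambda_i$ on $\mathbb Z/p\mathbb Z$ if this map is a permutation, and is $0$ otherwise.
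- $W(\lambda)=\sum_{u=0}^pf^{\lambda/(1^u)}$, where $f^{\lambda/\mu}$ counts the standard Young tableaux of skew shape $\lambda/\mu$ and is $0$ unless $\mu\subseteq\lambda$.

**Theorem 3.1. Explicit Form of $\Theta_k$:** *Let $k\ge2$, $p=k-1$ and $0<q<1$. Then*
$$\Theta_k(q)=\sum_{\lambda}(-1)^{|\lambda|}\,\sigma_p(\lambda)\,W(\lambda)\;q^{\frac1p\left(\mathrm{ct}(\lambda)+\binom{|\lambda|+1}{2}\right)}, \tag{4}$$
*where the sum runs over all partitions with at most $p$ parts and converges absolutely. In particular,*
$$\Theta_2(q)=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}. \tag{5}$$

The proof is given in Appendix 1. The next two series begin
$$\Theta_3(q)=1-3q+2q^2+5q^5-7q^6+2q^8-12q^{12}+21q^{13}-\cdots,$$
$$\Theta_4(q)=1-4q+5q^2-2q^3+14q^6-42q^7+37q^8-11q^{10}+\cdots.$$

### 3.2 Connectivity and Hamilton Cycles

The null hypothesis $H_o$ is that the $X_j$ are uniform on $\mathfrak S$.

**Theorem 3.2. Asymptotic Null Distribution:** *Under $H_o$,*
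$$P\big(\kappa_n(r)\ge k\big)=\Theta_k(r^{-d})^{d+1}+O(e^{-cn}).$$
*For $k=2\ell$, the same estimate holds for the probability that $G_n(r)$ contains the $\ell$th power of a Hamilton cycle. In particular,*
$$P\big(G_n(r)\text{ is Hamiltonian}\big)=\Big(\sum_{j\in\mathbb Z}(-1)^jr^{-dj^2}\Big)^{d+1}+O(e^{-cn}).$$

**Proof:** Take $s=1/(2r)$. The event $F(s)$ involves finitely many sets of positive volume, so it fails with probability $O(e^{-cn})$.

Let $N_i$ count the sample points with $x_i>1/2$. These points lie in $R_i$, and $\{x:1-x_i\le u\}$ has volume $u^d$. So $N_i$ is binomial$(n,2^{-d})$. Given $N_0,\dots,N_d$, the values $U=(2a(x))^d$ in the $d+1$ corners form independent uniform samples on $(0,1)$.

Let $B_i$ be the event that the order statistics in corner $i$ satisfy $U_{(j+k)}\le U_{(j)}/q$ for all $j\le N_i-k$. This inequality is automatic unless $U_{(j)}<q$, that is, unless the corresponding point has $a(x)<s$. On $F(s)$, every such point has rank $j\le N_i-k$, by (1) with $u=s$. Hence, on $F(s)$, statement (b) of Lemma 2.2 is equivalent to $\bigcap_iB_i$.

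Uniform order statistics of a sample of size $N$ are distributed as $(T_j/T_{N+1})_{j\le N}$. Therefore $P(\bigcap_iB_i)=\mathbf E\prod_i\Theta_{k,N_i}$, where $\Theta_{k,N}$ is (2) with $j$ restricted to $j\le N-k$.

If $T_{j+k}>T_j/q$, one of the $k$ intervening ratios exceeds $q^{-1/k}$. This has probability at most $kq^{j/k}$. Summing over $j>N-k$ gives
$$0\le\Theta_{k,N}-\Theta_k(q)\le Cq^{N/k}.$$
Since $\mathbf E\,q^{N_i/k}\le e^{-cn}$, Lemma 2.2 completes the proof. ∎

By (3), $\kappa_n(r)$ converges in law to a finite random variable with unbounded support. Some limiting probabilities for the triangle are as follows.

| $r$ | connected | Hamiltonian | 3-connected |
|---|---|---|---|
| 3/2 | 0.054 | 0.007 | 0.001 |
| 2 | 0.326 | 0.131 | 0.054 |
| 3 | 0.674 | 0.471 | 0.331 |

Let $K(x)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2x^2}$, $x>0$. This is Kolmogorov's distribution function, the law of $\sup|B|$ for a standard Brownian bridge $B$.

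**Corollary 3.3. The Hamiltonicity Threshold:** *Let $r_n^H$ be the least $r$ for which $G_n(r)$ is Hamiltonian. Under $H_o$, for every $x>0$,*
$$P\Big(\sqrt{\tfrac d2\log r_n^H}\le x\Big)\longrightarrow K(x)^{d+1}.$$

**Proof:** Each edge is present for a closed half-line of values of $r$. So $r_n^H\le r$ iff $G_n(r)$ is Hamiltonian. Apply Theorem 3.2 with $q=e^{-2x^2}$. ∎

The limiting connectivity has an exponential tail. Its rate changes analytic form infinitely often, at $r^d=2,\frac32,\frac43,\dots$.

**Theorem 3.4. Tail of the Limit Law:** *Let $\nu\ge1$ be the integer with $1-\frac1\nu<q\le1-\frac1{\nu+1}$. Then*
$$\lim_{k\to\infty}\Theta_k(q)^{1/k}=\big(\nu(1-q)\big)^{\nu}\,q^{\nu(\nu-1)/2}.$$

The proof is given in Appendix 2.

## 4 Non-Uniform Data and the Segregation Alternative

### 4.1 Invariance with Respect to the Density

**Theorem 4.1.** *Suppose the $X_j$ have a density $g$ that is positive almost everywhere on $\mathfrak S$, and is continuous and positive at each $\mathsf y_i$. Then the probabilities in Theorem 3.2 and Corollary 3.3 have the same limits as under $H_o$.*

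**Proof:** Fix $L>0$ and put $s_n=(L/n)^{1/d}$. Every shell has probability at least $c\,b_{h+1}^d$. For large $h$ this follows from continuity at the vertices, and for the finitely many other $h$ from positivity.

Read outward from a vertex, the shells entering $F(s_n)$ thus have expected counts at least $cL,\ cLr^{d/2},\ cLr^{d},\dots$. A binomial variable with mean $\mu$ is at most $k$ with probability at most $2^ke^{-\mu/2}$. Hence
$$P\big(F(s_n)^c\big)\le C\sum_{h\ge0}\exp\big(-cLr^{dh/2}\big)+Ce^{-cn}, \tag{6}$$
with constants independent of $L$.

Statement (b) of Lemma 2.2 depends only on those values $n\,a(x)^d$ that lie in $[0,L/q]$, grouped by region. By the Poisson approximation to the binomial and continuity at the vertices, these $d+1$ point processes converge in total variation to independent Poisson processes with rates $g(\mathsf y_i)$. So the probability of (b) tends to
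$$\prod_{i=0}^dP\big(T_{j+k}\le T_j/q\ \text{ whenever } T_j<Lg(\mathsf y_i)\big).$$
As $L\to\infty$, this decreases to $\Theta_k(q)^{d+1}$ and the series in (6) tends to zero. Lemma 2.2 gives the result. ∎

### 4.2 Consistency

Under the segregation alternative $H^S_s$, the data are uniform on $\{x:a(x)>s\}$. In the standard equilateral triangle this is the alternative of Ceyhan (2009) with $\varepsilon=\sqrt3\,s/2$.

Given $\alpha\in(0,1)$, choose $r$ with $\Theta_2(r^{-d})^{d+1}=\alpha$, and reject when $G_n(r)$ is Hamiltonian. For $d=2$ and $\alpha=.05$ this gives $r\approx1.748$. One may check 2-connectivity instead, with the same conclusions.

**Theorem 4.2.** *The test has asymptotic size $\alpha$ under every density in Theorem 4.1. If $s_n\le1/(2r)$ and $ns_n^d\to\infty$, its power against $H^S_{s_n}$ tends to one. If $ns_n^d\to0$, then for every test of $H_o$ against $H^S_{s_n}$ the difference between power and size tends to zero.*

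**Proof:** The first claim is Theorem 4.1. Under $H^S_{s_n}$, the density is at least $1$ on all sets entering $F(s_n)$. So (6) holds with $L=ns_n^d$, and $P(F(s_n))\to1$ when $ns_n^d\to\infty$. Statement (b) of Lemma 2.2 is vacuous, which proves the second claim. The last claim holds because the two laws of the sample are within $(d+1)ns_n^d$ in total variation. ∎

*Remark 4.3.* **Comparison with Relative Edge Density:** Let $d=2$ and fix $r$. Resampling the points in the excluded corners couples $H_o$ with $H^S_{s_n}$, and changes the relative edge density by $O(s_n^2)$ in expected absolute value. The null fluctuations of this statistic are asymptotically normal and of order $n^{-1/2}$ (Ceyhan, 2009). So its test does not detect an excluded area $o(n^{-1/2})$, whereas Hamiltonicity detects shrinking areas of any order larger than $n^{-1}$. □

## 5 Multiple Triangle Case

Let $\mathcal Y_m$ be a fixed finite set whose Delaunay tessellation has $J_m$ triangles (simplices, if $d\ne2$). Let the data be uniform on its convex hull, and construct the AND-underlying graph within each cell.

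**Corollary 5.1.** *The number of cells whose graph is $k$-connected converges in law to a binomial$\big(J_m,\Theta_k(r^{-d})^{d+1}\big)$ variable. The number of cells whose graph is Hamiltonian has this limit with $k=2$.*

**Proof:** Given the cell counts, the graphs are independent and the data in each cell are uniform. All counts tend to infinity in probability, so Theorem 3.2 applies in every cell. ∎

The null distribution of the relative edge density involves the areas of the cells. The limit above involves only their number.

## 6 Discussion and Conclusions

The AND-underlying graph has order $n^2$ edges, but its connectivity and its Hamilton cycles are decided by the few observations nearest the vertices of the simplex. The proximity map is scale invariant there. This is why a larger sample does not repair a bottleneck, and why the density drops out of the limit.

For the same reason, the test of Section 4.2 is suited to strict exclusion zones. A single observation very close to a vertex can destroy Hamiltonicity, and by Theorem 4.1 the test ignores smooth positive changes in density. It therefore complements the relative edge density.

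Equation (5) can also be stated without graphs. If $E_1,E_2,\dots$ are iid standard exponential variables and $B$ is a standard Brownian bridge, then
$$\sup_{j\ge1}\Big(\frac{E_j}{j}+\frac{E_{j+1}}{j+1}\Big)\ \overset{\mathcal L}{=}\ 2\sup_{0\le t\le1}B(t)^2 .$$
Our proof is analytic, and we do not know a coupling that explains this identity. We have also not treated parameters $r$ or $d$ that vary with $n$.

## APPENDIX

### Appendix 1: Proof of Theorem 3.1

On the domain
$$D=\{t=(t_0,\dots,t_p):\ 0<t_0\le\dots\le t_p\le t_0/q\},$$
define the operator
$$(\mathcal T\psi)(t)=\int_{t_p}^{t_0/q}\psi(t_1,\dots,t_p,y)\,dy .$$
The argument of $\psi$ stays in $D$. We construct a fixed point of $\mathcal T$, relate it to (2) by a martingale, and integrate it.

**Step 1: A series of determinants.** Put $\pi_h(y)=(-y)^h/h!$ for $h\ge0$ and $\pi_h=0$ for $h<0$. Then $-\pi_h'=\pi_{h-1}$ for every integer $h$.

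Let $\mathcal M$ be the set of $m=(m_0,\dots,m_{p-1})\in\mathbb Z^p$ whose entries are distinct modulo $p$. For $m\in\mathcal M$, let $\sigma(m)$ be the sign of the permutation $i\mapsto m_i\bmod p$, and set
$$M=\frac1p\sum_{i=0}^{p-1}(m_i-i)\in\mathbb Z,\qquad \beta=q^{-M},$$
$$Q(m)=\frac1{2p}\sum_{i=0}^{p-1}\big[m_i(m_i-p)-i(i-p)\big]-\frac{pM(M-1)}2 .$$

Let $\Delta_m(t)$ be the determinant, with rows and columns indexed by $0,\dots,p$, whose column $j$ has entries
$$\pi_{m_i-j}(t_j)\ \text{ in row } i<p,\qquad \beta^je^{-\beta t_j}\ \text{ in row } p .$$
Write $\Delta_m=\sum_{i=0}^p\Delta_m^{(i)}$ for its expansion along column $0$, where $\Delta_m^{(i)}$ is the signed term using row $i$. Define
$$\Psi(t)=\frac1{p!}\sum_{m\in\mathcal M}\sigma(m)\,q^{Q(m)}\Delta_m(t). \tag{7}$$

We check convergence with every determinant expanded into its $(p+1)!$ terms. If some $m_i<0$, row $i$ is zero and all these terms vanish. Otherwise $M\ge0$. The vectors with $M=0$ are then the permutations of $(0,\dots,p-1)$, and by triangularity they contribute $e^{-t_p}$ to (7).

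For given $M\ge1$ there are at most $(pM+p)^p$ nonnegative vectors. Each has $|Q(m)|\le CM^2$, and each term of its determinant is bounded on $D$ by $\beta^pe^{-\beta t_0}(1+t_0/q)^{\sum_i m_i}$. Their total absolute contribution is therefore at most
$$C^{M^2}(1+t_0)^{CM}\exp(-q^{-M}t_0).$$
So the expanded series converges absolutely, and uniformly when $t_0$ stays in a compact subset of $(0,\infty)$. This justifies the termwise operations in Step 2.

We have $(1+t_0)^{CM}\le e^{CMt_0}$, and $q^{-M}-CM\ge q^{-1}+q^{-M}/2$ for all but finitely many $M$. Hence for each $\tau>0$ there is a constant $C_\tau$ such that
$$|\Psi(t)-e^{-t_p}|\le C_\tau(1+t_0)^{C_\tau}e^{-t_0/q}\qquad(t\in D,\ t_0\ge\tau). \tag{8}$$

**Step 2: $\mathcal T\Psi=\Psi$.** As a function of its variable, each column of $\Delta_m$ after the first is minus the derivative of the preceding one. Integrating the last column of $\Delta_m(t_1,\dots,t_p,y)$ thus gives column $p-1$ evaluated at $t_p$, minus the same column evaluated at $t_0/q$.

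The first part repeats a column and contributes zero. Moving the second part to the front gives
$$\mathcal T\Delta_m(t)=(-1)^{p+1}\det\begin{pmatrix} q^{-(m_i+1-p)}\,\pi_{m_i+1-p}(t_0)&\pi_{m_i+1-j}(t_j)\\[2pt] \beta^{p-1}e^{-\beta t_0/q}&\beta^{j-1}e^{-\beta t_j}\end{pmatrix},$$
where $0\le i<p$ indexes the upper rows and $1\le j\le p$ the right-hand columns.

Let $m^{(p)}=m+(1,\dots,1)$. For $i<p$, let $m^{(i)}$ be $m^{(p)}$ with $p$ subtracted from coordinate $i$. The integer attached to $m^{(p)}$ is $M+1$, and the one attached to $m^{(i)}$, $i<p$, is $M$. Expanding the last determinant along column $0$ gives
$$\mathcal T\Delta_m=(-1)^{p+1}\Big[\sum_{i<p}q^{M-(m_i+1-p)}\,\Delta^{(i)}_{m^{(i)}}+q^{-(p-1)M}\,\Delta^{(p)}_{m^{(p)}}\Big].$$

From the definition of $Q$,
$$Q(m^{(p)})-Q(m)=\frac1{2p}\sum_i(2m_i+1-p)-pM=-(p-1)M,$$
$$Q(m^{(i)})-Q(m^{(p)})=pM-(m_i+1-p)\qquad(i<p).$$
Adding $1$ to every residue is a $p$-cycle, so $\sigma(m^{(i)})=(-1)^{p+1}\sigma(m)$ for all $i\le p$. Consequently, for every $m\in\mathcal M$,
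$$\mathcal T\big(\sigma(m)q^{Q(m)}\Delta_m\big)=\sum_{i=0}^p\sigma(m^{(i)})\,q^{Q(m^{(i)})}\,\Delta^{(i)}_{m^{(i)}} .$$
For each $i$, the map $m\mapsto m^{(i)}$ is a bijection of $\mathcal M$. Summing over $m$ proves $\mathcal T\Psi=\Psi$.

**Step 3: The martingale.** Condition on $T_1=\tau$, and set $T_j=\tau$ for $j\le0$. For $n\ge1$ let
$$A_n=\{T_j\le T_{j-k}/q\ \text{ for } 2\le j\le n\}.$$
The constraints with $j\le k$ follow from the one with $j=k+1$. So $A=\bigcap_nA_n$ is the event in (2).

On $A_n$ we have $(T_{n-p},\dots,T_n)\in D$. Put
$$Y_n=\mathbf I(A_n)\,e^{T_n}\,\Psi(T_{n-p},\dots,T_n).$$
Each $Y_n$ is bounded, since $T_n\le\tau q^{-n}$ on $A_n$. Given the past, $T_{n+1}$ has density $e^{-(y-T_n)}$ on $y>T_n$, and $A_{n+1}=A_n\cap\{T_{n+1}\le T_{n-p}/q\}$. By Step 2, $(Y_n)$ is a martingale.

On $A_n$ the exponent $T_n-T_{n-p}/q$ is nonpositive, so halving it can only increase the exponential. Thus (8) gives
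$$|Y_n-\mathbf I(A_n)|\le C_\tau(1+T_{n-p})^{C_\tau}e^{-(1/q-1)T_{n-p}/2}\cdot e^{(T_n-T_{n-p})/2}.$$
For $n>p$, the last factor has mean $2^p$ and is independent of the rest. The rest is bounded and tends to zero almost surely. Hence $\mathbf E|Y_n-\mathbf I(A_n)|\to0$, and
$$P(A\mid T_1=\tau)=Y_1=e^\tau\Psi(\tau,\dots,\tau).$$
Since $T_1$ has density $e^{-\tau}$,
$$\Theta_k(q)=\int_0^\infty\Psi(\tau,\dots,\tau)\,d\tau. \tag{9}$$

**Step 4: Integration.** The summand in (7) is symmetric in the entries of $m$. So we may drop the factor $1/p!$ and sum over $0\le m_0<\dots<m_{p-1}$. Write $m_i=i+\lambda_{p-i}$ for a partition $\lambda$ with at most $p$ parts. Then $m\in\mathcal M$ iff $\sigma_p(\lambda)\ne0$, and in that case $\sigma(m)=\sigma_p(\lambda)$ and $|\lambda|=pM$.

Adding to $\lambda$ a box of content $\gamma$ increases $\sum_im_i(m_i-p)$ by $2\gamma+p-1$. Hence
$$Q(m)=\frac{\mathrm{ct}(\lambda)}p+\frac{(p-1)M}2-\frac{pM(M-1)}2 . \tag{10}$$

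We use Aitken's formula (Stanley, 1999, Corollary 7.16.3). For partitions $\mu\subseteq\lambda$ with at most $p$ parts, it states that
$$\det\Big[\frac1{(\lambda_i-\mu_j-i+j)!}\Big]_{i,j=1}^p=\frac{f^{\lambda/\mu}}{(|\lambda|-|\mu|)!},$$
where $1/h!=0$ for $h<0$. The determinant vanishes if $\mu\not\subseteq\lambda$.

Expand $\Delta_m(\tau,\dots,\tau)$ along its last row. The minor omitting column $p-u$ is $(-\tau)^{|\lambda|-u}$ times Aitken's determinant for $\mu=(1^u)$, and its cofactor sign is $(-1)^u$. Therefore
$$\Delta_m(\tau,\dots,\tau)=(-1)^{|\lambda|}e^{-\beta\tau}\sum_{u:\,(1^u)\subseteq\lambda}\beta^{p-u}f^{\lambda/(1^u)}\frac{\tau^{|\lambda|-u}}{(|\lambda|-u)!}.$$
This function has constant sign, and its integral over $(0,\infty)$ is $(-1)^{|\lambda|}W(\lambda)\,q^{M(|\lambda|+1-p)}$.

By (10), the total exponent of $q$ is
$$Q(m)+M(pM+1-p)=\frac{\mathrm{ct}(\lambda)}p+\frac{pM^2+M}2=\frac1p\Big(\mathrm{ct}(\lambda)+\binom{|\lambda|+1}2\Big).$$
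Since $W(\lambda)\le(p+1)p^{|\lambda|}$ and $\mathrm{ct}(\lambda)\ge-(p-1)|\lambda|$, the series of integrals converges absolutely. Fubini's theorem and (9) now give (4).

For $p=1$, the empty partition contributes $1$. The partition $(j)$, $j\ge1$, has $\sigma_1=1$, $W=2$ and exponent $\binom j2+\binom{j+1}2=j^2$. This is (5). ∎

### Appendix 2: Proof of Theorem 3.4

The event $A$ in (2) holds iff every interval $(t,t/q]$ with $t\ge T_1$ contains at least $k$ points. To see the forward implication, apply (2) to the last $T_j\le t$. For the converse, take $t=T_j$.

Put $\theta_j=\nu(1-q)q^{\nu-j}$ for $j\ge1$. Then $\theta_j<1$ for $j\le\nu$, and $\theta_{\nu+1}\ge1$. The asserted limit is $\prod_{j\le\nu}\theta_j$.

**Upper bound.** Consider the counts in $(T_1q^{1-j},T_1q^{-j}]$ for $1\le j\le\nu$. Integrating over $T_1$, the probability that they equal $n_1,\dots,n_\nu$ is
$$q^\nu\,\frac{(n_1+\dots+n_\nu)!}{n_1!\cdots n_\nu!}\prod_{j\le\nu}\big((1-q)q^{\nu-j}\big)^{n_j}\le\prod_{j\le\nu}\theta_j^{n_j},$$
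because the multinomial coefficient is at most $\nu^{n_1+\dots+n_\nu}$. On $A$ all these counts are at least $k$. Hence $\Theta_k(q)\le\prod_{j\le\nu}\theta_j^k/(1-\theta_j)$.

**Lower bound.** Put $\tau=\nu q^\nu$ and $I_j=(k\tau q^{1-j},k\tau q^{-j}]$, an interval of length $k\theta_j$. Fix $0<\delta<1/q-1$. Let $\widetilde P$ be the law of the Poisson process with intensity
$$\rho=\begin{cases}0&\text{on }(0,k\tau],\\ (1+\delta)/\theta_j&\text{on } I_j,\ j\le\nu,\\ 1+\delta&\text{on } I_{\nu+1},\\ 1&\text{on } I_j,\ j>\nu+1.\end{cases}$$
Every $I_j$ has mean count at least $(1+\delta)k$.

For $t\in I_j$, the mean count of $(t,t/q]$ is a convex combination of those of $I_j$ and $I_{j+1}$, so it is at least $(1+\delta)k$. It is also at least $(1/q-1)t$. It therefore exceeds $k+c(k+t)$ for some $c>0$ independent of $k$ and $t$.

For a unit-rate Poisson counting process $\Pi$, the strong law gives $\sup_{u\ge0}|\Pi(u)-u|/(k+u)\to0$ almost surely as $k\to\infty$. Since $\rho$ is bounded uniformly in $k$, a time change shows that $\widetilde P(A)\to1$.

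The relative entropy of $\widetilde P$ with respect to $P$ is
$$H=\int(\rho\log\rho-\rho+1)=k\Big[\tau+\sum_{j\le\nu}(\theta_j-1-\log\theta_j)+O(\delta)\Big].$$
Because $\tau+\sum_{j\le\nu}\theta_j=\nu$, this equals $k\big[-\sum_{j\le\nu}\log\theta_j+O(\delta)\big]$. The entropy inequality $\widetilde P(A)\log(1/P(A))\le H+\log2$ gives
$$\liminf_{k\to\infty}\frac1k\log\Theta_k(q)\ge\sum_{j\le\nu}\log\theta_j-O(\delta).$$
Letting $\delta\downarrow0$ completes the proof. ∎
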